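# On Global Exact Penalization for Bilevel Programming Problems with a Convex Polynomial Cost and Linear Constraints at the Lower Level

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study bilevel programs in which the follower minimizes a fixed convex polynomial of degree $d\ge2$ subject to $Ay+b(x)\le0$, where the matrix $A$ is fixed, and the leader's objective is Lipschitz continuous in $y$. For a linear cost, the follower's optimality gap $h_0$ is known to be a global exact penalty for every function $b$. We prove that, for a polynomial cost, $h_0+(1+|b(x)|)^{\omega}h_0^{1/d}$ with $\omega=\max\{0,d/4-1\}$ is a global exact penalty. Thus a function of the gap alone suffices for $d\le4$. For every even $d\ge6$ we construct a program in which no function of the gap alone is globally exact, and for $d$ divisible by four we show that $\omega$ cannot be lowered. We also prove that, for $d\ge4$, the lower level solution set is Hölder continuous in the feasible right-hand side, with order $2/d$ on bounded sets and order $2/(d-1)$ at each fixed point. Both orders are optimal.

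**Keywords:** bilevel programming, exact penalization, error bound, convex polynomial, uniform convexity, solution mapping, Hölder continuity.

**AMS subject classifications:** 90C31, 90C25, 91A65

## 1 Introduction

In many bilevel models the leader fixes the available resources and the follower uses them at least cost. Let $x\in R^n$, $y\in R^m$ and $X\subset R^n$. We consider the bilevel programming problem (BLPP)

$$G(x,y)\to\min,\quad x\in X,\quad y\in S(x)=\operatorname{Argmin}\{f(y)\mid y\in F(x)\},\tag{1.1}$$

where $F(x)=\{y\mid Ay+b(x)\le0\}$, the matrix $A$ has rows $a_1,\dots,a_p$, and $b:R^n\to R^p$ is arbitrary. Let $\varphi(x)$ be the lower level optimal value, and put

$$h_0(x,y)=f(y)-\varphi(x),\qquad D=\{(x,y)\mid x\in X,\ y\in F(x)\}.$$

The value function reformulation [Outrata, 1988] minimizes $G$ on $D$ subject to $h_0\le0$. Partial calmness [Ye, 1995] means that $h_0$ is a local exact penalty for this constraint.

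For linear $f$, Minchenko and Berezhnov [Minchenko, 2017] proved that

$$\operatorname{dist}(y,S(x))\le Mh_0(x,y)\quad\text{for all }x\in\operatorname{dom}S,\ y\in F(x).\tag{1.2}$$

One constant $M$ serves all right-hand sides, however large, and this makes the penalty *globally* exact. The conclusion can fail when the coefficients depend on $x$ [Mehlitz et al., 2021]. The nonlinear versions of (1.2) in [Minchenko, 2017] and [Mehlitz, 2022] are local and need conditions of constant rank type.

We ask for which convex polynomial costs the gap still controls the distance to $S(x)$ independently of $b(x)$. For one fixed polyhedron, Hölder error bounds are known for convex quadratic functions [Li, 1995] and for convex polynomials [Yang, 2009], [Li, 2013], [Ngai, 2015]. It is also known that a convex polynomial is the sum of a linear function and a polynomial on a subspace with a strongly convex quadratic minorant [Slot et al., 2025]. To our knowledge, the behaviour of the error bound constant as $|b|\to\infty$ has not been determined. We show that uniformity holds up to degree four and can fail from degree six on.

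In Section 2 we prove a global error bound and a global penalization theorem with an explicit weight depending on $|b(x)|$. In Section 3 we show that a weight is needed in every even degree $d\ge6$, and that our weight has the optimal exponent when $4$ divides $d$. For $d=6,10,14,\dots$ we obtain only upper and lower bounds on the optimal exponent. Section 4 gives the optimal Hölder orders of the solution mapping.

Throughout the paper we assume:

$$\operatorname{dom}S\ne\emptyset,\tag{H1}$$

$$f\text{ is a convex polynomial on }R^m\text{ of degree }d\ge2.\tag{H2}$$

Then $d$ is even. We put $\omega=\max\{0,d/4-1\}$.

We write $|\cdot|$ for the Euclidean norm and $B_f(y,z)=f(y)-f(z)-\langle\nabla f(z),y-z\rangle$. The letters $c,C$ denote positive constants that may change from line to line. We use Hoffman's lemma [Hoffman, 1952] in the following form: the distance from a point to the solution set of a consistent linear system is at most a constant times the residual, and the constant depends only on the matrix.

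## 2 Global Penalization for a Convex Polynomial Cost

Set $a_0=\nabla f(0)$ and $\theta(y)=B_f(y,0)$. Then $f(y)=f(0)+\langle a_0,y\rangle+\theta(y)$, $\theta\ge0$ and $B_\theta=B_f$. Let $V_k$ be the set of vectors $e$ for which $t\mapsto\theta(te)$ has degree at most $k$. The inequality

$$0\le\theta(y+z)\le\tfrac12\theta(2y)+\tfrac12\theta(2z)\tag{2.1}$$

shows that each $V_k$ is a subspace and that $\theta$ is constant along $V_0$.

Conversely, if $\theta$ is affine on a segment, then it is constant on the line containing that segment. By (2.1), the direction of this line lies in $V_0$. In particular, $V_0$ is the zero set of $\theta$. These familiar facts hold for every nonnegative convex polynomial vanishing at the origin. Let $\Pi$ be the orthogonal projector onto $V_0^\perp$.

**Lemma 2.1.** *There is $c>0$, depending only on $d$, such that every convex polynomial $\chi(t)=\sum_{k=0}^d\chi_kt^k$ satisfies*

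$$B_\chi(t,0)\ge c\sum_{k=2}^d|\chi_k|t^k\quad\text{for all }t>0.$$

*Proof.* By scaling, take $t=1$. Then $B_\chi(1,0)=\int_0^1(1-\tau)|\chi''(\tau)|\,d\tau$. This is a norm of $\chi''$, and all norms on the polynomials of degree at most $d-2$ are equivalent. ∎

**Lemma 2.2.** *Let (H2) hold. There is $C>0$ such that, for all $y,z\in R^m$,*

$$|\Pi(y-z)|\le C\left[B_f(y,z)^{1/2}+(1+\theta(z))^{\omega/d}B_f(y,z)^{1/d}\right].\tag{2.2}$$

*Proof.* Restricting $\theta$ to $V_0^\perp$, we may assume that $V_0=\{0\}$.

We first split off $V_2$, on which $\theta$ is a positive definite quadratic form. Use coordinates $(\xi,\eta)\in V_2\times V_2^\perp$. By (2.1), $\theta(\cdot,\eta)$ has degree at most two, and its quadratic part is bounded uniformly in $\eta$. Since this part is polynomial in $\eta$, it is constant. Hence

$$\theta(\xi,\eta)=\theta(\xi,0)+\langle\xi,l(\eta)\rangle+\theta(0,\eta),\qquad l(0)=0.$$

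The Hessian in $\eta$ is affine in $\xi$ and positive semidefinite for all $\xi$. It is therefore independent of $\xi$, so $l$ is linear. Completing the square gives a complement $V$ of $V_2$ such that

$$\theta(z'+z'')=\theta(z')+\theta(z'')\quad\text{for }z'\in V_2,\ z''\in V.$$

Then $B_\theta$ splits in the same way. The component of $y-z$ in $V_2$ is bounded by $CB_f(y,z)^{1/2}$, which settles the case $d=2$. It remains to prove (2.2) on $V$, where $\theta(te)$ has degree at least four for each $e\ne0$.

Choose a basis $\{e_i\}$ of $V$ by successively extending bases of the spaces $V\cap V_k$, and use the Euclidean norm of the corresponding coordinates. Let $k_i\ge4$ be the degree of $\theta(te_i)$. For $R\ge1$ define

$$\Lambda_Re_i=R^{1/k_i}e_i,\qquad\theta_R(\eta)=R^{-1}\theta(\Lambda_R\eta).$$

Jensen's inequality gives $\theta(z)\le C(1+\sum_i|z_i|^{k_i})$. Thus the polynomials $\theta_R$ have bounded coefficients. Each coefficient is a multiple of a power of $R$, so $\theta_R$ converges to a nonnegative convex polynomial $\theta_\infty$ as $R\to\infty$. Moreover, $\theta_\infty(\Lambda_R\eta)=R\theta_\infty(\eta)$.

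The zero set of $\theta_\infty$ is therefore a subspace invariant under $\Lambda_2$. If it were nontrivial, it would contain an eigenvector $e$ of $\Lambda_2$, that is, a nonzero combination of vectors $e_i$ with a common value $k_i=k$. But then $e\in V_k\setminus V_{k-1}$, and $\theta_\infty(e)$ is the positive leading coefficient of $\theta(te)$. Consequently, none of the polynomials $\theta_R$, $R\in[1,\infty]$, is affine on a line.

This family is compact. By Lemma 2.1, for every bounded set of points $\eta$ there is $c>0$ such that

$$B_{\theta_R}(\eta+e,\eta)\ge c\min\{|e|^2,|e|^d\}\quad\text{for all }e\in V,\ R\ge1.\tag{2.3}$$

Taking $\eta=0$ shows that the sets $\{\theta_R\le1\}$ are uniformly bounded. We may thus apply (2.3), with one constant $c$, to

$$R=1+\theta(z),\qquad\eta=\Lambda_R^{-1}z,\qquad e=\Lambda_R^{-1}(y-z).$$

Its left-hand side is $B_f(y,z)/R$. Hence

$$|y-z|\le R^{1/4}|e|\le CR^{1/4}\left[(B_f(y,z)/R)^{1/2}+(B_f(y,z)/R)^{1/d}\right].$$

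Since $1/4-1/d=\omega/d$, this proves (2.2). ∎

Let $F_b,S_b,\varphi_b$ denote the feasible set, solution set and optimal value for a right-hand side $b\in R^p$. Let $\mathcal B=\{b\mid F_b\ne\emptyset\}$. This is a polyhedral cone.

**Lemma 2.3.** *Let (H1) and (H2) hold. For each $b\in\mathcal B$, the set $S_b$ is nonempty and $\Pi S_b$ is a single point $w(b)$. There are $C,M>0$, depending only on $f$ and $A$, such that*

$$1+\theta(w(b))\le C(1+|b|)^d,\tag{2.4}$$

$$\operatorname{dist}(y,S_b)\le M\left[f(y)-\varphi_b+(1+|b|)^\omega(f(y)-\varphi_b)^{1/d}\right]\tag{2.5}$$

*for all $b\in\mathcal B$ and $y\in F_b$.*

*Proof.* Fixing $\Pi y=w$ leaves the linear program

$$\langle a_0,y\rangle\to\min,\qquad Ay+b\le0,\quad\Pi y=w,$$

which is of the type covered by (1.2). By (H1) it is solvable for one pair $(b,w)$. By duality it is solvable whenever it is feasible, and its value $\ell(b,w)$ is then the maximum of finitely many fixed linear functions.

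Lemma 2.2 shows that $\theta$ is strictly convex on $V_0^\perp$ and satisfies $|w|\le C(1+\theta(w)^{1/2})$ there. Thus $\theta+\ell(b,\cdot)$ has a unique minimizer $w(b)$ on the polyhedron $\Pi F_b$, and

$$S_b=\{y\mid Ay+b\le0,\ \Pi y=w(b),\ \langle a_0,y\rangle\le\ell(b,w(b))\}.\tag{2.6}$$

By Hoffman's lemma, $F_b$ contains a point of norm at most $C|b|$. Comparing with this point gives

$$\theta(w(b))\le C(1+|b|)^d+C|w(b)|.$$

Together with the preceding bound on $|w|$, this proves (2.4).

Let $y\in F_b$ and $h=f(y)-\varphi_b$. Since $f(0)+\theta(\Pi y)+\ell(b,\Pi y)\ge\varphi_b$, we have

$$\langle a_0,y\rangle-\ell(b,w(b))\le h+\ell(b,\Pi y)-\ell(b,w(b))\le h+C|\Pi y-w(b)|.$$

Hoffman's lemma for (2.6) yields $\operatorname{dist}(y,S_b)\le C(h+|\Pi y-w(b)|)$. For $z\in S_b$, optimality gives $B_f(y,z)\le h$. Now (2.2) and (2.4) imply (2.5). ∎

Define

$$\Psi(x,y)=h_0(x,y)+(1+|b(x)|)^\omega h_0(x,y)^{1/d}.$$

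**Theorem 2.1.** *Let (H1) and (H2) hold, and let $G$ be Lipschitz continuous in $y$ on $D$ with constant $l_0$. For every $\mu>l_0M$, the problem (BLPP) has the same global solutions as*

$$G(x,y)+\mu\Psi(x,y)\to\min,\qquad(x,y)\in D.$$

*In particular, if $d\le4$, then $h_0+h_0^{1/d}$ is a global exact penalty, with a threshold independent of $X$ and $b(\cdot)$.*

*Proof.* Let $(x,y)\in D$, and let $z$ be the point of $S(x)$ nearest to $y$. By (2.5),

$$G(x,y)+\mu\Psi(x,y)\ge G(x,z)+(\mu-l_0M)\Psi(x,y).$$

The point $(x,z)$ is feasible for (BLPP). The function $\Psi$ is nonnegative on $D$ and vanishes exactly at the feasible points of (BLPP). The assertion follows. ∎

The exponent $1/d$ cannot be increased, as $f=y^d$ and $G=-y$ show. The term $h_0$ cannot be omitted, as $f=y_1+y_2^d$, $y_1\ge0$ and $G=-y_1$ show.

## 3 Necessity and Sharpness of the Weight

We construct convex polynomials whose sections have a flat valley that turns as the right-hand side grows. The main task is to verify convexity in all variables jointly. Dots denote derivatives along an arbitrary affinely parametrized line. Constants are independent of the line and of the point.

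**Lemma 3.1.** *Let $k\ge2$, and choose $j\in\{0,1\}$ so that $k-j$ is even. For $(u_1,u_2,v,s)\in R^4$ put*

$$r^2=v^2+s^2,\quad q_1=vs^{k-1},\quad q_2=v^js^{k-j},\quad g_i=u_i-\varepsilon q_i.$$

*There are $K\ge1$ and $\delta,\varepsilon\in(0,1/4)$ for which the following polynomial is convex:*

$$f=\sum_{i=1}^2\left(g_i^4+4\varepsilon q_ig_i^3+g_i^2r^{2k}\right)-\delta g_2v^{3k}+K(v^{4k}+s^{4k}).\tag{3.1}$$

*Proof.* Here $C$ depends only on $k$. Put $\zeta^2=\dot v^2+\dot s^2$ and

$$N_i=(g_i^2+r^{2k})\dot g_i^2+g_i^2r^{2k-2}\zeta^2,\qquad N=N_1+N_2,$$

$$E=v^{4k-2}\dot v^2+s^{4k-2}\dot s^2,\qquad Z=(k-j)(k-j-1)v^{3k+j}s^{k-j-2}\dot s^2.$$

By the choice of $j$, $Z\ge0$. Considering $|s|\ge|v|$ and $|s|<|v|$ separately gives

$$r^{4k-2-l}|s|^l\dot s^2\le C(E+Z)\quad\text{for }k-j-2\le l\le4k-2.\tag{3.2}$$

Since $\ddot g_i=-\varepsilon\ddot q_i$, the terms $g_i^3\ddot q_i$ cancel in $\ddot f$. We obtain $\ddot f=A_1+A_2+A_3+A_4$, where

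$$A_1=\sum_i\left[(12g_i^2+2r^{2k})\dot g_i^2+8kg_i\dot g_ir^{2k-2}(v\dot v+s\dot s)+g_i^2(r^{2k})^{\cdot\cdot}\right]+4k(4k-1)KE,$$

$$A_2=\varepsilon\sum_i\left[24g_i^2\dot g_i\dot q_i+24q_ig_i\dot g_i^2-12\varepsilon q_ig_i^2\ddot q_i\right]-\delta\left[2\dot g_2(v^{3k})^{\cdot}+g_2(v^{3k})^{\cdot\cdot}\right],$$

$$A_3=-2\varepsilon r^{2k}\sum_ig_i\ddot q_i,\qquad A_4=\delta\varepsilon v^{3k}\ddot q_2.$$

In the $i$th bracket of $A_1$, the first and last terms sum to at least $2N_i$. The cross term containing $v\dot v$ has absolute value at most $N_i/2$ if $8k|v|\le r$ or $8kr^k\le|g_i|$. Otherwise its absolute value is at most

$$Cr^k|\dot g_i|\,|v|^{2k-1}|\dot v|\le N_i/2+CE.$$

The term containing $s\dot s$ is treated in the same way. Fix $K$ so large that $A_1\ge N+E$.

The bounds $|q_i|\le r^k$, $|\dot q_i|\le Cr^{k-1}\zeta$ and $|\ddot q_i|\le Cr^{k-2}\zeta^2$ show that the first bracket of $A_2$ is bounded in absolute value by $CN_i$. The second is bounded by $C\sqrt{NE}$. Hence $|A_2|\le C(\varepsilon+\delta)(N+E)$.

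Each $q_i$ is affine in $v$, so

$$\ddot q_i=2(\partial_v\partial_sq_i)\dot v\dot s+(\partial_s^2q_i)\dot s^2.$$

Since $r^{2k-1}|\dot v\dot s|\le C\zeta\sqrt E$, the mixed derivatives contribute at most $C\varepsilon\sqrt{NE}$ to $|A_3|$. Moreover,

$$r^{k+1}|\partial_s^2q_i|\,|\dot s|\le C\sqrt{E+Z}.$$

For $i=2$ this is (3.2) with $l=2(k-j-2)$. For $i=1$ it is trivial if $k=2$, and it is (3.2) with $l=2k-6$ if $k\ge3$. Therefore

$$|A_3|\le C\varepsilon\sqrt{N(E+Z)}\le N/2+C\varepsilon^2(E+Z).$$

If $j=0$, then $A_4=\delta\varepsilon Z$. If $j=1$, there is an additional mixed term, bounded by $C\delta\varepsilon\sqrt{E(E+Z)}$ by (3.2) with $l=2k-4$. In both cases $A_4\ge\delta\varepsilon(Z/2-CE)$. Altogether,

$$\ddot f\ge(1/2-C\delta-C\varepsilon)(N+E)+\varepsilon(\delta/2-C\varepsilon)Z.$$

This is nonnegative if we choose first $\delta$ and then $\varepsilon$ small enough. ∎

The polynomial (3.1) has degree at least eight. To reach degree six, we replace powers of the parameter by new variables, tied together by quadratic relations. For $(u,v,s,\sigma)\in R\times R\times R^7\times R$, set $s_0=1$ and

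$$q_{ij}=s_is_{j+1}-s_{i+1}s_j,\qquad P=\sum_{0\le i<j\le6}q_{ij}^2,\qquad Q=|s|^2-\sigma,$$

$$g=u-s_1v,\qquad\rho^2=1+v^2+|s|^2,\qquad T^2=1+|s|^2+\sigma^2.$$

Here $|s|^2=s_1^2+\dots+s_7^2$ and $\rho,T>0$.

**Lemma 3.2.** *There is $C>0$ with the following property. For every $(v,s)$ one can choose $\lambda\in\{0,s_1\}$ so that $\alpha=s_3-\lambda^3$ and $\beta=s_4-\lambda^4$ satisfy*

$$|\alpha|+\lambda^2|v|\le C\rho,\qquad\alpha^2+|s_1\alpha|+|\beta|\le C(v^2+\sqrt P).\tag{3.3}$$

*Proof.* Put $\xi=(s_0,\dots,s_6)$ and $\eta=(s_1,\dots,s_7)$. Let $\tau$ minimize $|\eta-\tau\xi|$, and denote the minimum by $e$. Lagrange's identity gives $\sqrt P=e|\xi|$.

If $e\ge1/12$, then $|s_i|\le12\sqrt P$ for $i\le6$. Since

$$s_1^2=s_2-q_{01},\qquad s_3^2=s_6-q_{05}-q_{14}-q_{23},$$

the choice $\lambda=0$ works.

Let $e<1/12$ and $t=\max\{1,|\tau|\}$. From $|s_{i+1}-\tau s_i|\le e$ we get $|s_i-\tau^i|\le iet^{i-1}$ by induction. Thus

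$$|s_i|\le2t^i,\qquad|s_i-s_1^i|\le Cet^{i-1},\qquad\rho\ge|\xi|\ge t^6/2,\qquad\sqrt P\ge et^6/2.$$

These bounds give (3.3) with $\lambda=0$ if $|v|\ge t^3$, and with $\lambda=s_1$ if $|v|<t^3$. ∎

**Lemma 3.3.** *Let*

$$f_0=u^4-4s_3uv^3+3s_4v^4,\qquad f_1=\rho^2g^2,\qquad f_2=Pv^2,$$

$$f_3=v^6+Qv^4+Q^2v^2,\qquad f_4=T^6.$$

*There are $K_1,\dots,K_4>0$ such that the sextic $f=f_0+\sum_{i=1}^4K_if_i$ is strictly convex on $R^{10}$.*

*Proof.* We choose the constants successively. Put

$$N=\rho^2\dot g^2+g^2\dot v^2,\qquad E=(v^4+P)\dot v^2+\rho^4|\dot s|^2,\qquad W=T^4(|\dot s|^2+\dot\sigma^2).$$

*Choice of $K_1$.* Let $\gamma=\dot u-s_1\dot v=\dot g+v\dot s_1$. Each of the quantities

$$\rho|\gamma|,\qquad|g\dot v|,\qquad(v^2+\sqrt P)|\dot v|,\qquad\rho^2|\dot s|\tag{3.4}$$

is at most $2\sqrt{N+E}$. Differentiation gives

$$\begin{aligned}\ddot f_0={}&12u^2\dot u^2-24s_3v^2\dot u\dot v-24s_3uv\dot v^2+36s_4v^2\dot v^2\\&-8\dot s_3(v^3\dot u+3uv^2\dot v)+24\dot s_4v^3\dot v.\end{aligned}\tag{3.5}$$

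At the point under consideration, take $\lambda,\alpha,\beta$ from Lemma 3.2. For either value of $\lambda$, (3.5) can be rewritten as

$$\begin{aligned}\ddot f_0={}&12(u\dot u-\lambda^2v\dot v)^2+24\lambda^2vg\gamma\dot v-24\alpha v^2\gamma\dot v-24\alpha gv\dot v^2\\&+(36\beta-48s_1\alpha)v^2\dot v^2-8\dot s_3(v^3\gamma+3gv^2\dot v+4s_1v^3\dot v)+24\dot s_4v^3\dot v.\end{aligned}$$

By (3.3), which also gives $|\alpha v|\le C(v^2+\sqrt P)$, every term except the first is bounded by a constant times a product of two quantities from (3.4). Hence there is $K_1\ge1$ with

$$\ddot f_0\ge-K_1(N+E).\tag{3.6}$$

We claim that

$$\ddot f_0+K_1\ddot f_1\ge-CE.\tag{3.7}$$

To prove this, compute

$$\ddot f_1=2N+2g^2|\dot s|^2+8g\dot gv\dot v+8g\dot g\langle s,\dot s\rangle-4\rho^2g\dot s_1\dot v.\tag{3.8}$$

Suppose first that $|g|\ge L\rho^2$, where $L\ge2$, and put $\zeta^2=\dot u^2+\dot v^2+|\dot s|^2$. Then $|g|/2\le|u|\le2|g|$ and $|\dot g|\le C\rho\zeta$. By (3.5) and (3.8), the left-hand side of (3.7) contains

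$$12u^2\dot u^2+2K_1(N+g^2|\dot s|^2)\ge2g^2\zeta^2.$$

The other terms are bounded by $C\rho^2|g|\zeta^2\le Cg^2\zeta^2/L$, with $C$ independent of $L$. Fix $L$ so large that the sum is nonnegative.

If $|g|\le L\rho^2$, the last two terms of (3.8) are bounded by $C\sqrt{NE}$, and

$$|g\dot gv\dot v|\le\sqrt L\,\rho|\dot g|\,|g\dot v|^{1/2}(v^2|\dot v|)^{1/2}\le CN^{3/4}E^{1/4}.$$

Young's inequality gives $\ddot f_1\ge N-CE$. Together with (3.6), this proves (3.7).

*Choice of $K_2$.* Each $q=q_{ij}$ satisfies $|q|\le C\rho^2$, $|\dot q|\le C\rho|\dot s|$ and $|\ddot q|\le C|\dot s|^2$. Therefore

$$(q^2v^2)^{\cdot\cdot}=2q^2\dot v^2+8qv\dot q\dot v+2v^2\dot q^2+2qv^2\ddot q\ge q^2\dot v^2-C\rho^4|\dot s|^2.$$

Summing, and using $\rho^4\le2v^4+2T^4$, we find $K_2$ such that

$$\ddot f_0+K_1\ddot f_1+K_2\ddot f_2\ge-Cv^4(\dot v^2+|\dot s|^2)-CW.\tag{3.9}$$

*Choice of $K_3$ and $K_4$.* We have $|Q|\le T^2$, $T^2\dot Q^2\le4W$ and

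$$\ddot f_3=(30v^4+12Qv^2+2Q^2)\dot v^2+8(v^2+Q)v\dot v\dot Q+2v^2\dot Q^2+(2v^4+4Qv^2)|\dot s|^2.$$

If $v^2\ge4T^2$, minimization over $\dot Q$ leaves the coefficient $22v^4-4Qv^2-6Q^2\ge v^4$ for $\dot v^2$. The coefficient of $|\dot s|^2$ is also at least $v^4$.

If $v^2\le4T^2$, bound the cross term below by $-(v^2+Q)^2\dot v^2-16v^2\dot Q^2$. The coefficient of $\dot v^2$ becomes $(Q+5v^2)^2+4v^4$. The quantities $v^2\dot Q^2$, $v^4|\dot s|^2$ and $|Q|v^2|\dot s|^2$ are at most $CW$.

In both cases,

$$\ddot f_3\ge v^4(\dot v^2+|\dot s|^2)-CW.$$

Finally, $\ddot f_4\ge6W$. By (3.9), we can choose $K_3$ and then $K_4$ so that $\ddot f\ge W$. Thus $f$ is convex, and it can be affine only on a line with $\dot s=0$ and $\dot\sigma=0$. On such a line it has degree six if $\dot v\ne0$, and degree four otherwise. Hence it is strictly convex. ∎

Put $\nu_6=1/14$, and $\nu_d=\lfloor d/4\rfloor-1$ for even $d\ge8$.

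**Theorem 3.1.** *For every even $d\ge6$ there is a problem (BLPP) satisfying (H1) and (H2), with $X=R$, linear $G$ and polynomial $b$, such that:*

*1) the problem has a global solution;*

*2) for every $\nu\in[0,\nu_d)$ and every function $\psi:[0,\infty)\to R$, the function*

$$G(x,y)+(1+|b(x)|)^\nu\psi(h_0(x,y))$$

*is unbounded below on $D$.*

*In particular, no function of $h_0$ alone is a global exact penalty for this problem. If $4$ divides $d$, the exponent $\omega$ in (2.5) and in Theorem 2.1 cannot be lowered.*

*Proof.* We write equality constraints as pairs of inequalities.

Let $d=4k$. Take the cost (3.1), the constraint $s=x$, and $G=-u_1$. Since $\delta,\varepsilon<1/4$ and $K\ge1$,

$$f-Ks^{4k}\ge\tfrac12(g_1^4+g_2^4+v^{4k}).$$

Thus $f$ has degree $d$, and the unique lower level solution is given by $v=g_1=g_2=0$. It has $u_1=0$, so every feasible point of (BLPP) is a global solution. At the point with $v=1$ and $g_1=g_2=0$, we have $h_0=K$ and $G=-\varepsilon x^{k-1}$. Since $|b(x)|=\sqrt2|x|$, assertion 2) follows as $x\to+\infty$.

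For $d=4k+2\ge10$, add the $d$th power of a new unconstrained variable to this cost.

For $d=6$, take the cost from Lemma 3.3, $G=-u$, and the constraints

$$s_i=x^i\quad(i=1,\dots,7),\qquad\sigma=x^2+x^4+\dots+x^{14}.$$

They imply $P=Q=0$. Hence on $F(x)$,

$$f=(u-xv)^2\left[(u+xv)^2+2x^2v^2+K_1\rho^2\right]+K_3v^6+K_4T^6.$$

The unique solution has $u=v=0$, which proves 1). At $(u,v)=(x,1)$ we have $h_0=K_3$ and $G=-x$, while $|b(x)|\le C(1+|x|)^{14}$. This proves 2). ∎

Call $f$ *uniformly convex* if $\inf\{B_f(y,z)\mid|y-z|\ge\varepsilon\}>0$ for every $\varepsilon>0$. By Lemma 2.2, every strictly convex polynomial of degree at most four is uniformly convex. The strictly convex sextic of Lemma 3.3 is not. Indeed, the point $y\in F(x)$ with $(u,v)=(1,1/x)$ is at distance at least one from the solution $z$, and $B_f(y,z)=K_3x^{-6}$.

## 4 Hölder Continuity of the Solution Mapping

For linear and convex quadratic costs, $S_b$ is Lipschitz continuous on $\mathcal B$; see [Klatte, 1995]. We now treat $d\ge4$. The order $2/d$ comes from balancing smoothness against convexity, as in the estimates for metric projections in [Björnestål, 1979]. The better order at a fixed point also uses third derivatives.

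We need the following form of Glaeser's inequality [Glaeser, 1963]. If $\chi\ge0$ and $|\chi''|\le C$ on $[-1,1]$, and $\chi(0)\le C$, then

$$|\chi'(0)|\le2\sqrt{C\chi(0)}.\tag{4.1}$$

It follows by minimizing the Taylor bound $|\chi'(0)|\le\chi(0)/t+Ct/2$ over $t\in(0,1]$.

**Lemma 4.1.** *Let (H1) and (H2) hold. There are finitely many closed sets $\Omega_J$ with union $\mathcal B$, subspaces $L_J\subset V_0^\perp$ and a constant $C$ such that, for all $b,b'\in\Omega_J$,*

$$\operatorname{dist}(w(b')-w(b),L_J)\le C|b'-b|,\qquad\nabla\theta(w(b'))-\nabla\theta(w(b))\perp L_J.\tag{4.2}$$

*Proof.* The mapping $w$ is locally bounded by (2.4). Its value is the unique minimizer of the jointly continuous function $\theta(w)+\ell(b,w)$ on $\Pi F_b$. By Hoffman's lemma, this set depends continuously on $b\in\mathcal B$. Hence $w$ is continuous.

For $J\subset\{1,\dots,p\}$, let $\Omega_J$ be the closure of the set of $b$ for which some $z\in S_b$ has active index set $J$. Put

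$$L_J=\Pi\{y\mid\langle a_i,y\rangle=0,\ i\in J\}.$$

Suppose that $z\in S_b$ and $z'\in S_{b'}$ both have active set $J$. Then $\langle a_i,z'-z\rangle=b_i-b_i'$ for $i\in J$, which gives the first relation. By the Kuhn–Tucker conditions, the vector

$$\nabla f(z')-\nabla f(z)=\nabla\theta(w(b'))-\nabla\theta(w(b))$$

lies in the span of $\{a_i\mid i\in J\}$. It also lies in $V_0^\perp$, which gives the second relation. Both relations extend to $\Omega_J$ by continuity. ∎

Let $d_H$ denote the Hausdorff distance.

**Theorem 4.1.** *Let (H1) and (H2) hold with $d\ge4$. Then:*

*1) on each bounded subset of $\mathcal B$ there is $C>0$ such that $d_H(S_b,S_{b'})\le C|b-b'|^{2/d}$;*

*2) for each $b\in\mathcal B$ there is $C>0$ such that $d_H(S_b,S_{b'})\le C|b-b'|^{2/(d-1)}$ for all $b'\in\mathcal B$ close enough to $b$.*

*Proof.* By (2.6) and Hoffman's lemma,

$$d_H(S_b,S_{b'})\le C(|b-b'|+|\Delta|),\qquad\Delta=w(b')-w(b).$$

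It suffices to estimate $\Delta$. Put $\psi(e)=B_f(w(b)+e,w(b))$. For bounded $b$ and $b'$, the vector $\Delta$ and the coefficients of $\psi$ are bounded. Lemma 2.2 gives

$$|e|^d\le C\psi(e)\quad\text{for bounded }e\in V_0^\perp.\tag{4.3}$$

1) Let $b,b'\in\Omega_J$. Convexity, (4.2) and (4.1) imply

$$\psi(\Delta)\le\langle\nabla\psi(\Delta),\Delta\rangle\le C|\nabla\psi(\Delta)|\,|b-b'|\le C\sqrt{\psi(\Delta)}\,|b-b'|.$$

By (4.3), $|\Delta|\le C|b-b'|^{2/d}$.

For general $b,b'$, move along the segment $[b,b']\subset\mathcal B$. At each step choose a set $\Omega_J$ containing the current point and some later point, and pass to the last point of the segment in $\Omega_J$. Such a choice exists because the cover is finite and closed. Each set is used at most once, so adding at most $2^p$ estimates proves 1).

2) Every $b'\in\mathcal B$ close enough to $b$ lies with $b$ in some $\Omega_J$. Let $H=\nabla^2\psi(0)$. Since $H$ is positive semidefinite, $L_J$ has a complement $L_J'$ in $V_0^\perp$ with $HL_J'\perp L_J$. Fix these complements, and write

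$$\Delta=te_1+\varepsilon e_2,\qquad e_1\in L_J,\quad e_2\in L_J',$$

where $t,\varepsilon$ are the norms of the two components and $|e_2|\le1$. By (4.2), $\varepsilon\le C|b-b'|$. We may assume that $t>0$, so that $|e_1|=1$.

Set $\chi(\alpha,\beta)=\psi(\alpha e_1+\beta e_2)$, and denote partial derivatives by subscripts. Then

$$\chi_\alpha(t,\varepsilon)=0,\qquad\chi_\alpha(0,0)=0,\qquad\chi_{\alpha\beta}(0,0)=0.$$

Put $\kappa=\chi_\alpha(t,0)=\int_0^t\chi_{\alpha\alpha}(\alpha,0)\,d\alpha$. Applying (4.1) to the nonnegative function $\chi_{\alpha\alpha}(\alpha,\cdot)$ and integrating, we get

$$|\chi_{\alpha\beta}(t,0)|\le C\int_0^t\sqrt{\chi_{\alpha\alpha}(\alpha,0)}\,d\alpha\le C\sqrt{t\kappa}.$$

Taylor's formula for $\chi_\alpha(t,\cdot)$ now gives $\kappa\le C\varepsilon\sqrt{t\kappa}+C\varepsilon^2$. Since $t$ is bounded, $\kappa\le C\varepsilon^2$. By (4.3) and convexity,

$$t^d\le C\chi(t,0)\le Ct\kappa\le Ct\varepsilon^2.$$

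Therefore $|\Delta|\le t+\varepsilon\le C|b-b'|^{2/(d-1)}$. ∎

**Example 4.1.** Both orders are optimal for every even $d\ge4$. Let $y=(u,v)\in R^2\times R$, impose the constraint $u=x\in R^2$, and take

$$f(u,v)=v^d+|u|^2v^2-u_1u_2v+30(1+|u|^2)^2.$$

Using $|(u_1u_2v)^{\cdot\cdot}|\le|u|^2\dot v^2+\tfrac12(v^2+3)|\dot u|^2$, we obtain

$$\ddot f\ge\left(d(d-1)v^{d-2}+|u|^2\right)\dot v^2-8|v||u||\dot v||\dot u|+\left(\tfrac32v^2+118(1+|u|^2)\right)|\dot u|^2.$$

If $v^2\le8(1+|u|^2)$, the two diagonal coefficients are at least $|u|^2$ and $16v^2$. Otherwise they are at least $16|u|^2$ and $v^2$. Hence $f$ is convex.

The lower level solution $(x,v(x))$ is determined by

$$dv^{d-1}+2|x|^2v=x_1x_2.$$

Thus $v(0)=0$, whereas $v(t,t)\sim(t^2/d)^{1/(d-1)}$ as $t\downarrow0$. The order $2/(d-1)$ is attained at the origin.

For the second order, take $x=(0,t^{d/2-1})$ and $x'=(t^{d/2},t^{d/2-1})$. Then $v(x)=0$ and $v(x')=t\eta$, where $d\eta^{d-1}+2(1+t^2)\eta=1$. As $t\downarrow0$, the number $\eta$ tends to a positive limit. Hence $|v(x')-v(x)|\ge c|x'-x|^{2/d}$. In particular, $S$ need not be pseudo-Lipschitzian even for a quartic cost and affine $b$.
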